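# Reoptimization of metric traveling salesman's tours: k modifications reduce to O(k) cities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an optimum tour of a symmetric metric instance of the minimum traveling salesman problem on $n$ nodes is known, and that $k$ nodes are then inserted or deleted. We show that, for every fixed $\varepsilon>0$, the modified instance reduces in polynomial time to a metric instance on $O_\varepsilon(k)$ nodes, at the cost of a factor $1+\varepsilon$ in the approximation ratio. The degree of the polynomial does not depend on $k$. Consequently, the reoptimization problem admits a polynomial time approximation scheme whenever $k=O(\log n)$. Under the Gap Exponential Time Hypothesis, both the linear size and the logarithmic range are best possible.

## 1 Introduction

The minimum traveling salesman problem (MinTSP) with symmetric metric distances is approximable within ratio $3/2$ [9], and very slightly below [15]. It has no polynomial time approximation scheme (PTAS) unless **P**=**NP** [20]. In *reoptimization*, one also knows an optimum solution of a neighboring instance. The basic questions are how much this knowledge is worth, and how quickly it loses its value as the two instances move apart.

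Archetti, Bertazzi and Speranza [1] proved that reoptimizing a tour after one node insertion or deletion is NP-hard, and that simple rules achieve ratio $3/2$ in the metric case. Ausiello, Escoffier, Monnot and Paschos [3] obtained $4/3$ for one insertion (see also [18]) and $3/2-1/(4k+2)$ for $k$ insertions. For metric MaxTSP they gave a PTAS that tolerates $o(\sqrt n)$ insertions, whereas for metric MinTSP they conjectured that even one insertion rules out a PTAS. For the change of one distance, ratios $7/5$ [8] and $4/3$ [4] are known. Bilò [5] gave approximation schemes for several single modifications of the Steiner tree problem.

In this paper we treat metric MinTSP under an arbitrary number $k$ of insertions and deletions. This problem contains the ordinary TSP on $k$ cities, since the old tour says nothing about the new nodes. Our main result is that it is essentially no harder. For fixed $\varepsilon$, we construct in polynomial time a single metric instance on $O_\varepsilon(k)$ nodes whose $\alpha$-approximate tours yield $(1+\varepsilon)\alpha$-approximate tours of the modified instance (Theorem 1). In the terminology of [16], this is an approximate kernel of linear size. Exact kernels for other reoptimization problems are studied in [7].

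Solving the small instance exactly gives a PTAS for $k=O(\log n)$. The case $k=1$ disproves the conjecture of [3]. Under the Gap Exponential Time Hypothesis (Gap-ETH), there is no PTAS for any efficiently computable bound $k=\omega(\log n)$, even with insertions only or deletions only (Theorem 2). Moreover, for insertions the reduction can be prepared before the new nodes are known, and only $O_\varepsilon(k^2)$ of their distances are ever read. These results are not practical: the constants, and the degree of the polynomial, are roughly doubly exponential in $1/\varepsilon$.

The main new ingredient is geometric. At a suitable scale, a metric with a tour of length $W$ looks like a subset of a line around every node, apart from a few exceptional regions. The old tour can be kept inside those regions. The rest can be cut into $O_\varepsilon(k)$ thin pieces, for each of which only the parity of the number of traversals matters. Such a piece can be simulated by a gadget of constant size.

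Several earlier ideas are used. That a curve of finite length is nearly straight at most places and scales is the theme of Jones' traveling salesman theorem [14] and its metric versions [11]; we prove directly the form we need. Routing tours through designated nodes follows Arora's portals [2]. To evaluate a single piece, we adapt the recursive guessing of edges in sparse cuts due to Traub, Vygen and Zenklusen [21], which builds on [6]. We combine it with an exchange between the old and new solutions, in the spirit of [5]. Guessing of this kind has the number of prescribed endpoints in the exponent of $n$. Our decomposition confines it to pieces with two endpoints, whatever the value of $k$.

Section 2 gives the definitions. Section 3 treats a path whose endpoints change, and Section 4 establishes the decomposition. The reduction and its consequences are proved in Section 5, and Section 6 concludes.

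## 2 Preliminaries

An *instance* is a finite set of nodes with nonnegative rational distances $d$ that are symmetric and satisfy the triangle inequality. We write $d(H)$ for the total length of a multigraph $H$, and $opt(I)$ for the length of a shortest tour of $I$.

**Definition 1 (MinTSP±k).** *We are given an instance $I$ on $n$ nodes $V\cup D$, an optimum tour $T$ of $I$, and an instance $I'$ on nodes $V\cup N$. The sets $V,D,N$ are disjoint, the two instances agree on $V$, and $|D|+|N|\le k$, where $k\ge1$.*

*Question: find a shortest tour of $I'$.*

The cases $D=\emptyset$ and $N=\emptyset$ are denoted MinTSP+k and MinTSP−k. Changes of distances that preserve the triangle inequality are covered too: delete one endpoint of each changed edge and insert it again.

A multigraph is *even* if all its degrees are even. We use two standard facts.

- **Shortcutting.** A connected even multigraph $H$ yields a tour of its nodes of length at most $d(H)$. A connected multigraph with exactly two odd-degree nodes yields in the same way a Hamiltonian path between them.
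- **Doubling.** Let $S$ be a set of nodes of a tree, with $|S|$ even. Doubling the edges that have an even number of nodes of $S$ on each side makes $S$ the set of odd-degree nodes.

In the proofs, $h\ge20$ is a fixed integer and $\varepsilon=1/h$. The degree of a polynomial running time may depend on $h$, but never on $k$. The notation $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides constants depending only on $\varepsilon$.

## 3 Reoptimizing a path under a change of endpoints

In this section we show that a good Hamiltonian path can be turned into an almost equally good one with any other endpoints. Let $opt(u,v)$ denote the length of a shortest Hamiltonian path from $u$ to $v$.

**Proposition 1.** *Given an instance $X$, a Hamiltonian path $C$ from $a$ to $a'$, and distinct nodes $b,b'$, one can find in polynomial time a Hamiltonian path $A$ from $b$ to $b'$ with*
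$$d(A)-opt(b,b')\le d(C)-opt(a,a')+4\varepsilon\big(d(C)+opt(b,b')\big).$$

*Proof.* An edge *leaves* a set if it has exactly one endpoint in it. Call a Hamiltonian path $A$ from $b$ to $b'$ *$\kappa$-narrow* if $X$ can be split in two recursively, down to singletons, so that each set arising is left by at most $\kappa$ edges of $C$ and at most $\kappa$ edges of $A$.

*The algorithm.* For constant $\kappa$, a dynamic program of the usual kind (compare [10]) finds a path no longer than any $\kappa$-narrow path. A state consists of a set $Y$ left by at most $\kappa$ edges of $C$, and a list of at most $\kappa+1$ pairs of nodes of $Y$. There are $|X|^{O(\kappa)}$ states. Each stores the shortest family found of disjoint paths covering $Y$ with these pairs as endpoints; a path may be a single node.

Starting from singletons, we combine states on disjoint sets by adding at most $\kappa$ edges between their path endpoints, in all ways that give another state. Whether a combination is valid, and which state it gives, depend only on the two states and the added edges. By induction along the splitting of any $\kappa$-narrow path, the entry for $X$ and the pair $(b,b')$ is no longer than that path.

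It remains to exhibit a $\kappa$-narrow path satisfying the inequality, with $\kappa$ depending only on $h$. Let $P$ be a shortest Hamiltonian path from $b$ to $b'$, and let $G$ be the multigraph $C+P$.

*Successive partitions.* We construct partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_h$, each refining the previous one. The partition $\mathcal P_i$ will be reached from $X$ by binary splits in which every set is left by at most $\kappa_i$ edges of $G$, where $\kappa_0=0$.

Given $\mathcal P_i$, let $E_i$ consist of the edges of $G$ between different classes. The *terminals* are $a,a',b,b'$ and the endpoints of the edges of $E_i$. Cut $C$ and $P$ at all terminals. The resulting subpaths, other than the edges of $E_i$, are the *segments*. Each segment $\gamma$ lies in one class, and we write $sp(\gamma)$ for the distance between its endpoints. A class contains at most $q=\kappa_i+4$ terminals, hence at most $2q$ segments.

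Consider a segment $\gamma$ from $u$ to $v$ in a class $Y$, and the nested sets
$$Y_{\gamma,\lambda}=\{x\in Y:d(u,x)\le\lambda\},\qquad \lambda\ge0.$$
Call such a set *light* if at most $2qh$ edges of $G[Y]$ leave it. We obtain $\mathcal P_{i+1}$ by splitting each class along all light sets of all its segments, one at a time. A set arising in this process is the intersection of $Y$ with at most two light sets or complements of light sets per segment. We may therefore take $\kappa_{i+1}=\kappa_i+8hq^2$.

An edge $e$ leaves $Y_{\gamma,\lambda}$ for an interval of values $\lambda$ of length at most $d(e)$. So the values giving a set that is not light have measure at most $d(G[Y])/(2qh)$. For every $0\le\lambda<sp(\gamma)$, some edge of $\gamma$ leaves $Y_{\gamma,\lambda}$, and this edge is in $E_{i+1}$ if the set is light. Hence
$$sp(\gamma)\le d(\gamma\cap E_{i+1})+\frac{d(G[Y])}{2qh}.$$
Summing over the segments gives $\sum_\gamma sp(\gamma)\le d(E_{i+1}\setminus E_i)+\varepsilon d(G)$. The sets $E_{i+1}\setminus E_i$ are disjoint, so we can fix $i<h$ for which
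$$\sum_\gamma sp(\gamma)\le2\varepsilon\, d(G). \tag{1}$$

*The exchange.* The *$C$-block* of a terminal consists of that terminal and the nodes following it on $C$ before the next terminal. It lies in one class of $\mathcal P_i$. To define $A$, list the terminals in the order of $P$ and replace each by its $C$-block, reversing the block of $b'$. Define a Hamiltonian path $C'$ from $a$ to $a'$ in the same way, with the roles of $C$ and $P$ exchanged.

The path $A$ is a shortcut of the following walk. Follow $P$, replacing each of its segments by a direct edge. At each terminal that starts a segment of $C$, go around the closed walk formed by this segment and the edge joining its endpoints. Thus
$$d(A)\le d(P)-\sum_{\gamma\text{ of }P}\big(d(\gamma)-sp(\gamma)\big)+\sum_{\gamma\text{ of }C}\big(d(\gamma)+sp(\gamma)\big).$$
Adding the symmetric inequality for $C'$ and using (1), we get
$$d(A)+d(C')\le(1+4\varepsilon)\big(d(C)+d(P)\big).$$
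Since $d(C')\ge opt(a,a')$, the path $A$ satisfies the claimed inequality.

Finally, $A$ and $P$ visit the classes of $\mathcal P_i$ in the same sequence, so every union of classes is left by equally many edges of both. Continue the splitting inside each class by removing one $C$-block at a time, and inside each block by removing one end node at a time. Every new set is a union of at most $q$ common subpaths of $A$ and $C$, so it is left by at most $2q\le\kappa_{i+1}$ edges of each. Hence $A$ is $\kappa_h$-narrow. □

## 4 Decomposing a metric instance

In this section $V$ is any instance, given with a tour of length $W>0$. We first bound the number of places where $V$ does not resemble a line. We then cut $V$ into parts that a tour needs to enter only through a few nodes.

### 4.1 Flat nodes

**Definition 2.** *A node $z$ is $(R,\theta)$-flat if there is a node $o$ such that $f=d(o,\cdot)$ satisfies*
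$$d(x,y)\le|f(x)-f(y)|+\theta$$
*for all nodes $x,y$ within distance $R$ of $z$. We call $f$ a coordinate at $z$.*

Flatness can be tested in polynomial time. Note that $|f(x)-f(y)|\le d(x,y)$ always holds.

For the analysis only, map $V$ isometrically into $\mathbb R^V$ with the maximum norm, by $v\mapsto d(v,\cdot)$. For nonempty $S\subseteq V$, let $st(S)$ be the length of a shortest Steiner tree for $S$ in this space. Edges of such trees are straight segments and may be subdivided freely; crossings are not regarded as connections. The function $st$ is monotone and at most $W$.

**Lemma 1.** *Let $0<\eta\le R$ and $\emptyset\ne S\subseteq S'\subseteq V$, and suppose that every node is within distance $\eta$ of $S'$. Let $Z$ be a set of nodes at pairwise distances greater than $30R$, none of which is $(R,18\eta)$-flat. Then*
$$|Z|\le2|S|+\frac{st(S')-st(S)}{\eta}.$$

*Proof.* Let $\Gamma$ be a shortest Steiner tree for $S'$, and let $\Gamma_0$ be its minimal subtree containing $S$. Call the points of $S$ and the branch points of $\Gamma_0$ *special*. There are at most $2|S|$ special points, and they include the leaves of $\Gamma_0$.

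The balls $B_z$ of radius $15R$ around the nodes $z\in Z$ are disjoint and convex. Discard the at most $2|S|$ nodes whose ball contains a special point. Among the others, let $Z_1$ consist of those for which $\Gamma\setminus\Gamma_0$ has length at least $\eta$ inside $B_z$, and let $Z_2$ be the rest. The length of $\Gamma_0$ is at most $st(S')-\eta|Z_1|$.

Fix $z\in Z_2$ and a node $x$ with $d(x,z)\le R$. Some point of $S'$ is within $\eta$ of $x$. The path in $\Gamma$ from that point to $\Gamma_0$ is shorter than $\eta$, as otherwise its initial part would put $z$ in $Z_1$. So there is a point $x'\in\Gamma_0$ within $2\eta$ of $x$. In particular, $z'$ is defined.

Let $L_z$ be the set of points at distance at most $10R$ from $z'$ along $\Gamma_0$. It lies in $B_z$ and contains no special point, so it is an unbranched arc of length $20R$. Let $u,v$ be its ends. We claim that at least one of the following holds.

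1. *Some $x'$ is not on $L_z$.* Then we can remove the half of $L_z$ that lies on the tree path from $z'$ to $x'$, and add the segment $z'x'$, of length at most $R+4\eta\le5R$. This saves at least $5R\ge\eta$.
2. *$\|u-v\|\le20R-\eta$.* Then we can replace $L_z$ by the segment $uv$, which saves at least $\eta$.

Suppose that neither holds, and put $\varphi=\|u-\cdot\|$. At the point of $L_z$ at arc length $\lambda$ from $u$, the value of $\varphi$ is between $\lambda-\eta$ and $\lambda$. Therefore, for nodes $x,y$ within $R$ of $z$,
$$d(x,y)\le\|x'-y'\|+4\eta\le|\varphi(x')-\varphi(y')|+5\eta\le|\varphi(x)-\varphi(y)|+9\eta.$$
Let $o$ minimize $\varphi$ among these nodes. Each of them satisfies $0\le d(o,x)-(\varphi(x)-\varphi(o))\le9\eta$. It follows that $z$ is $(R,18\eta)$-flat, a contradiction. This proves the claim.

Each of the two operations takes place inside $B_z$ and leaves a tree containing $S$. We can thus perform one for every $z\in Z_2$ in turn, choosing the half in the first operation with respect to the current tree. This gives $st(S)\le st(S')-\eta|Z_1|-\eta|Z_2|$. □

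Define the constants $\Lambda=90h^{h+1}$ and $J=18h^{h+2}\Lambda$.

**Lemma 2.** *Given $k\ge1$, one can find in polynomial time a number $R$ and a set $Z\subseteq V$ with*
$$\frac{W}{k\Lambda J^{J-1}}\le R\le\frac{W}{k\Lambda},\qquad |Z|\le\frac{3W}{\Lambda R},$$
*such that every node at distance more than $30R$ from $Z$ is $(R,\varepsilon^{h+2}R)$-flat.*

*Proof.* Put $b_j=W/(kJ^j)$. For $j=0,\dots,J-1$, the algorithm tries $R=b_j/\Lambda$. It takes for $Z$ a maximal set of nodes that are not $(R,\varepsilon^{h+2}R)$-flat and have pairwise distances greater than $30R$. It stops if $|Z|\le3W/b_j$.

To see that it stops, choose $S_0\subseteq\dots\subseteq S_J$, where $S_j$ is a maximal set of nodes at pairwise distances greater than $b_j$. The given tour shows that $|S_j|\le W/b_j$. For some $j<J$ we have $st(S_{j+1})-st(S_j)\le W/J$. Apply Lemma 1 with $\eta=b_{j+1}$, noting that $18\eta=\varepsilon^{h+2}R$. It gives
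$$|Z|\le \frac{2W}{b_j}+\frac{W}{Jb_{j+1}}=\frac{3W}{b_j}.\qquad\square$$

### 4.2 Blobs and tubes

**Proposition 2.** *Given $k\ge1$, one can partition $V$ in polynomial time into a buffer and one or more parts. Each part is a blob or a tube, and contains a nonempty set of nodes called its ports. The following properties hold.*

1. *A set of edges of total length at most $9\varepsilon W$ connects every buffer node to a node outside the buffer.*
2. *Every node of a part is within $\varepsilon W/k$ of a port of that part.*
3. *If $x$ and $y$ lie in different parts, some port $p$ of the part of $x$ satisfies $d(x,p)+d(p,y)\le(1+16\varepsilon)d(x,y)$.*
4. *For each blob $X$ there is a tree $Y_X$ on its ports, and $\sum_X d(Y_X)\le\varepsilon W$.*
5. *Each tube $X$ has exactly two ports and a spanning tree $F_X$. These trees have total length at most $W$, and their longest edges, one per tree, have total length at most $2\varepsilon W$.*
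6. *There are at most $J^Jk$ ports in all.*

*Proof.* Take $R$ and $Z$ from Lemma 2, and put $\theta=\varepsilon^{h+2}R$ and $r=\varepsilon R$. Orient the given tour, and let the *mass* of a node be the length of the edge entering it. The total mass is $W$. The distance to an empty set is taken to be infinite.

*Blobs.* The $h$ shells $\{x:\rho<d(x,Z)\le h\rho\}$, for $\rho=30Rh^i$ and $0\le i<h$, are disjoint. Fix $\rho$ whose shell has mass at most $\varepsilon W$, and put this shell in the buffer.

On the nodes within $\rho$ of $Z$, join two nodes when their distance is at most $h\rho/2$. The connected components are the blobs, and the ports of a blob are its nodes in $Z$.

Every node $x$ of a blob is within $\rho\le\varepsilon W/k$ of a port of that blob. Any node $y$ outside the blob and the shell has $d(x,y)>h\rho/2$. So passing through this port adds at most $2\rho\le4\varepsilon d(x,y)$. This gives properties 2 and 3 for blobs.

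The ports of a blob can be connected by edges of length at most $h\rho/2+2\rho\le h\rho\le30Rh^h$. The trees $Y_X$ therefore have total length at most $30Rh^h|Z|\le\varepsilon W$, which is property 4.

*The rest of the buffer.* All nodes of $U=\{x:d(x,Z)>h\rho\}$ are $(R,\theta)$-flat. Choose a maximal set of *centers* in $U$ at pairwise distances greater than $r$. For each center $c$, add to the buffer the shell of least mass among
$$\{x\in U: r+i\varepsilon r<d(c,x)\le r+(i+1)\varepsilon r\},\qquad 0\le i<h.$$

A node $x\in U$ is within $2r$ of at most 8 centers. Indeed, their coordinates at $x$ lie in an interval of length $4r$ and differ pairwise by more than $r-\theta\ge r/2$. The chosen shells thus have total mass at most $8\varepsilon W$.

The whole buffer has mass at most $9\varepsilon W<W$, so some node lies outside it. The tour edges entering buffer nodes give property 1.

*Tubes.* Let $F$ be a minimum spanning tree on the nodes of $U$ outside the buffer, if there are any. Then $d(F)\le W$. Choose $g\in\{\varepsilon r,\varepsilon^2r,\dots,\varepsilon^hr\}$ such that the edges of $F$ with length in $(\varepsilon g,g]$ have total length at most $\varepsilon W$. Note that $\theta\le\varepsilon g$.

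Delete from $F$ the edges longer than $g$. The remaining trees $F_X$ span the tubes. Different tubes are at distance greater than $g$, so there are at most $W/g$ of them. Their longest edges therefore sum to at most $\varepsilon g\cdot W/g+\varepsilon W=2\varepsilon W$.

A node of a tube $X$ is within $r$ of some center $c$, and an edge of length at most $g\le\varepsilon r$ cannot jump over the shell chosen for $c$. Hence $X$ lies within $2r$ of $c$ and has diameter at most $4r\le R/2$. This gives property 2 for any choice of ports.

Fix $z\in X$ and a coordinate $f$ at $z$. The ports $s$ and $t$ of $X$ are nodes minimizing and maximizing $f$ on $X$. To prove property 3, let $x\in X$ and let $y$ lie in another part.

- If $d(z,y)>R$, then $d(x,y)\ge R/2$. Passing through either port adds at most $8r\le16\varepsilon d(x,y)$.
- If $d(z,y)\le R$, then $y$ lies in another tube, because the blobs are farther than $h\rho/2>R$ from $z$. We cannot have $f(s)\le f(y)\le f(t)$: some node on the path from $s$ to $t$ in $F_X$ would then have its coordinate within $g/2$ of $f(y)$, and would be within $g/2+\theta\le g$ of $y$. By symmetry, assume $f(y)>f(t)$. Then
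$$d(x,t)+d(t,y)\le f(y)-f(x)+2\theta\le d(x,y)+2\varepsilon g\le(1+2\varepsilon)d(x,y).$$

If $s=t$, we reclassify $X$ as a blob with one port. Property 5 now holds, and property 4 is unaffected. Finally, since $g\ge\varepsilon^{h+1}R$, the number of ports is at most
$$|Z|+2W/g\le3W/g\le3h^{h+1}\Lambda J^{J-1}k\le J^Jk.\qquad\square$$

## 5 Reoptimizing minimum TSP under k insertions and deletions

We now apply the decomposition to the nodes common to the two instances. The old tour supplies a nearly optimum way of visiting each part. For a tube, Proposition 1 supplies the only other way that is needed.

### 5.1 Reduction to O(k) nodes

Consider an instance of MinTSP±k. Compute a tour of $V$ by doubling a minimum spanning tree. Its length $W$ is at most $2\,opt(I')$. If $V$ is empty or $W=0$, then $I'$ has at most $k+1$ nodes after merging those of $V$, and there is nothing to reduce. Otherwise apply Proposition 2 to $V$, and let $Q$ be the set of all ports.

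A *route of mode 0* for a part is a tour of that part. A *route of mode 1*, defined only for tubes, is a Hamiltonian path of the tube between its ports. Let $opt_\tau(X)$ be the length of a shortest route of mode $\tau$ for $X$. By doubling, $opt_\tau(X)\le2d(F_X)$ for both modes of a tube.

**Definition 3.** *Let $M$ be $D$ or $N$. A plan for $V\cup M$ consists of a multigraph $E$ on $Q\cup M$ and a mode for each part, subject to the following condition. Join the ports of each tube by one edge if its mode is 1, and by two edges if its mode is 0. Together with $E$, these edges must form a connected even multigraph on $Q\cup M$.*

**Lemma 3.** *The following conversions take polynomial time.*

*(a) A plan, together with routes $C_X$ of the prescribed modes, yields a tour of $V\cup M$ of length at most $d(E)+\sum_Xd(C_X)+18\varepsilon W$.*

*(b) A tour $H$ of $V\cup M$, whose edges inside $V$ have total length $L$, yields a plan and routes of its modes with*
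$$d(E)+\sum_Xd(C_X)\le d(H)+O(\varepsilon)(L+W).$$

*Proof.* (a) The union of $E$ and the routes is connected and even, and contains all nodes outside the buffer. Add two copies of the edges from property 1, and shortcut.

(b) Skip the buffer nodes in $H$, which increases neither $d(H)$ nor $L$. Applying property 3 twice, replace each edge $xy$ between different parts by a walk $x,p,p',y$, where $p$ and $p'$ are ports of the parts of $x$ and $y$. This adds $O(\varepsilon)L$. At most $2k$ edges join a part to $M$. Redirect each through a port of that part, which by property 2 adds at most $4\varepsilon W$ in total.

The resulting multigraph is connected and even. Let $H_X$ be its restriction to the part $X$, and put all other edges in $E$. These other edges have both endpoints in $Q\cup M$. Hence every odd-degree node of $H_X$ is a port, and every component of $H_X$ contains a port.

For a tube $X$, choose mode 1 if its ports have odd degree in $H_X$, and mode 0 otherwise. If $H_X$ is disconnected, it has two components, and we join them by two copies of an edge of $F_X$. Shortcutting gives a route of the chosen mode. By property 5, the total added length is at most $4\varepsilon W$.

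For a blob $X$, double some edges of $Y_X$ to obtain a multigraph $Y'_X$ with the same odd-degree nodes as $H_X$. Shortcut $H_X+Y'_X$ to a route of mode 0, and add another copy of $Y'_X$ to $E$. By property 4, the total added length is at most $4\varepsilon W$.

In the multigraph of Definition 3, each $H_X$ has been replaced by a connected multigraph on the ports of $X$ with the same odd-degree nodes. This preserves connectivity and evenness, so we have a plan. □

It costs nothing to allow the given tour $T$ to be suboptimal. Put $\Delta=d(T)-opt(I)$; the algorithm need not know this number.

**Lemma 4.** *One can compute in polynomial time, for each part $X$ and each of its modes $\tau$, a route of length $a_\tau(X)$ such that*
$$\sum_X\max_\tau\big(a_\tau(X)-opt_\tau(X)\big)\le\Delta+O(\varepsilon)(W+\Delta). \tag{2}$$
*Moreover, $|a_0(X)-a_1(X)|\le d(s,t)$ for each tube $X$ with ports $s,t$.*

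*Proof.* Let $L$ be the total length of the edges of $T$ inside $V$. Replace these edges by a minimum spanning tree of $V$, with some edges doubled so as to preserve all degree parities. The result is connected and even on $V\cup D$. Thus $opt(I)\le d(T)-L+2W$, that is, $L\le2W+\Delta$.

Apply Lemma 3(b) to $T$. This gives a plan with modes $\sigma(X)$ and routes $C_X$. Put $e(X)=d(C_X)-opt_{\sigma(X)}(X)\ge0$. Applying Lemma 3(a) to the same plan with shortest routes, we obtain
$$opt(I)\le d(T)-\sum_Xe(X)+O(\varepsilon)(W+\Delta).$$
Hence $\sum_Xe(X)\le\Delta+O(\varepsilon)(W+\Delta)$.

It remains to treat the other mode of each tube. Add to the tube a copy $s'$ of $s$ at distance zero from $s$. Routes of modes 0 and 1 then correspond to Hamiltonian paths from $s$ to $s'$ and from $s$ to $t$, with the same optimum lengths. Proposition 1 turns $C_X$ into a route of the other mode that exceeds the optimum of that mode by at most
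$$e(X)+4\varepsilon\big(e(X)+4d(F_X)\big).$$
Summing and using property 5 gives (2).

Finally, adding the edge $st$ to a route and shortcutting gives a route of the other mode. Using it whenever it is shorter ensures the last assertion. □

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $c(\varepsilon)$ and a polynomial algorithm that, given a symmetric metric instance $(I,T,I')$ of MinTSP±k with $k$ arbitrary, constructs a metric instance $K$ on at most $c(\varepsilon)k$ nodes with the following property. For every $\alpha\ge1$, an $\alpha$-approximate tour of $K$ can be turned in polynomial time into a tour of $I'$ of length at most*
$$(1+\varepsilon)\,\alpha\cdot opt(I').$$
*If $T$ is not optimum but has length $opt(I)+\Delta$, the bound is $(1+\varepsilon)\,\alpha\,(opt(I')+\Delta)$.*

*Proof.* It suffices to obtain the factor $1+O(\varepsilon)$ for $\varepsilon=1/h$, and then rescale $\varepsilon$.

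*Construction.* Start with the complete graph on $Q\cup N$, with the distances of $I'$. For each tube $X$ with ports $s,t$, put
$$\ell=d(s,t),\qquad \xi=\tfrac12\big(a_1(X)-a_0(X)+\ell\big),\qquad \omega(X)=a_0(X)-2\ell.$$
Lemma 4 gives $0\le\xi\le\ell$. Also $\omega(X)\ge0$, since a tour of $X$ visits both $s$ and $t$.

Attach a gadget consisting of a new node $u$, a path of length $\ell-\xi$ from $s$ to $u$ (the *stem*), and two paths of length $\xi$ from $u$ to $t$ (the *branches*). Each of these three paths has $h$ edges of equal length and its own new internal nodes.

Let $K$ be the shortest path metric of the resulting graph. By property 6, it has at most $(3h+2)J^Jk$ nodes. Define
$$\Omega=\sum_{\text{tubes }X}\omega(X)+\sum_{\text{blobs }X}a_0(X)\ \ge0.$$

*From $I'$ to $K$.* Apply Lemma 3(b) to an optimum tour of $I'$. This gives a plan with multigraph $E$ and modes $\tau(X)$. Add to $E$ the following edges of each gadget.

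- In mode 0, take the stem twice and each branch once. The length is $2\ell=a_0(X)-\omega(X)$.
- In mode 1, take the stem once, one branch once and the other branch twice. The length is $\ell+2\xi=a_1(X)-\omega(X)$.

The result is a connected even multigraph spanning $K$. By (2), Lemma 3(b) and $W\le2\,opt(I')$,
$$opt(K)+\Omega\le d(E)+\sum_Xa_{\tau(X)}(X)\le(1+O(\varepsilon))\big(opt(I')+\Delta\big). \tag{3}$$

*From $K$ to $I'$.* Take a tour of $K$ of length $\lambda$ and expand its edges into shortest paths. We obtain a connected even spanning multigraph of length $\lambda$, made of edges of the constructed graph.

Along a stem or a branch, all edge multiplicities have the same parity. If they are odd, the path contributes at least its length. If they are even, connectivity allows at most one unused edge, so the path contributes at least $2(1-\varepsilon)$ times its length.

Let $\tau(X)$ be the parity of the stem of $X$. Since $u$ has even degree, the two branches have equal parities when $\tau(X)=0$, and different parities when $\tau(X)=1$. The gadget therefore contributes at least $(1-\varepsilon)2\ell$ in the first case, and at least $(1-\varepsilon)(\ell+2\xi)$ in the second. In both cases this is $(1-\varepsilon)(a_{\tau(X)}(X)-\omega(X))$.

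The gadget meets the rest of the graph only at $s$ and $t$, where its degrees have parity $\tau(X)$. Hence the edges used outside the gadgets form a plan for $V\cup N$, with these modes for the tubes and mode 0 for the blobs. With the routes of Lemma 4, Lemma 3(a) gives a tour of $I'$ of length at most
$$\frac{\lambda}{1-\varepsilon}+\Omega+18\varepsilon W. \tag{4}$$
If $\lambda\le\alpha\cdot opt(K)$, then, since $\Omega\ge0$ and $\alpha\ge1$, this is at most
$$\frac{\alpha\,(opt(K)+\Omega)}{1-\varepsilon}+36\varepsilon\,opt(I').$$
Inequality (3) completes the proof. □

### 5.2 How many nodes can be modified

**Corollary 1.** *For fixed $\varepsilon>0$, symmetric metric MinTSP±k is approximable within ratio $1+\varepsilon$ in polynomial time plus $2^{O_\varepsilon(k)}$ arithmetic operations. In particular, it admits a PTAS when $k=O(\log n)$.*

*Proof.* Solve $K$ exactly by the dynamic program of Held and Karp [13]. □

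For insertions, most of the work can be done in advance.

**Corollary 2.** *Fix $\varepsilon>0$. Given $k$, a symmetric metric instance $I$ and an optimum tour of $I$, one can compute in polynomial time a data structure with the following property. For any metric extension $I'$ of $I$ by at most $k$ nodes, it reads $O_\varepsilon(k^2)$ new distances, performs $2^{O_\varepsilon(k)}$ arithmetic operations, and returns a number between $opt(I')$ and $(1+\varepsilon)\,opt(I')$. A tour of at most this length can be listed with $O(n)+2^{O_\varepsilon(k)}$ further operations.*

*Proof.* The decomposition, the routes and the gadgets do not depend on $N$. Completing $K$ requires only the distances from $N$ to $Q\cup N$. Solve $K$ exactly and return the value (4). Listing the tour amounts to shortcutting an Euler tour of the multigraph of Lemma 3(a). □

We finally show that the dependence on $k$ cannot be improved. Gap-ETH [12, 17] asserts that, for some constants $\beta,\delta>0$, no algorithm running in time $O(2^{\beta\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which every assignment violates a fraction $\delta$ of the clauses.

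Papadimitriou and Yannakakis gave L-reductions of linear size from Max 3SAT to its bounded occurrence version [19], and from there to MinTSP with distances 1 and 2 [20]. So Gap-ETH implies:

(∗) *For some $\varepsilon_0>0$, MinTSP on $m$ nodes with distances 1 and 2 is not approximable within ratio $1+\varepsilon_0$ in time $2^{o(m)}$.*

**Theorem 2.** *Assume Gap-ETH. If $k(n)=\omega(\log n)$ is computable in time polynomial in $n$, then neither metric MinTSP+k nor metric MinTSP−k admits a PTAS. Moreover, for sufficiently small $\varepsilon$, the bound $c(\varepsilon)k$ in Theorem 1 cannot be replaced by $o(k)$.*

*Proof.* Let $I_0$ be an instance on $m$ nodes with distances 1 and 2, and let $v$ be one of its nodes. Find the least $n\ge2m$ with $k(n)\ge m$. Since $k(n)=\omega(\log n)$, we have $n=2^{o(m)}$. Adding copies of $v$ at distance zero from $v$ does not change the optimum of an instance.

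For insertions, let $I$ consist of $v$ and $n-1$ copies of $v$. Every tour of $I$ is optimum. Obtain $I'$ by inserting the other nodes of $I_0$.

For deletions, let $I$ consist of $I_0$, of $n-2m$ copies of $v$, and of $m$ auxiliary nodes at distance 1 from every other node. Alternate between the nodes of $I_0$ and the auxiliary nodes, visiting the copies together with $v$. This tour has length $2m$ and is optimum. Obtain $I'$ by deleting the auxiliary nodes.

In both cases $I'$ is $I_0$ with copies of $v$, and at most $k(n)$ nodes are modified. A PTAS would approximate $I_0$ within $1+\varepsilon_0$ in time $n^{O(1)}=2^{o(m)}$, contradicting (∗).

For the last assertion, take $I=\{v\}$, $I'=I_0$, $k=m$ and $\varepsilon\le\varepsilon_0$. An instance $K$ on $o(m)$ nodes could be solved exactly in time $2^{o(m)}$, again contradicting (∗). □

## 6 Conclusion

Up to a factor $1+\varepsilon$, reoptimizing a symmetric metric tour after $k$ modifications reduces to solving an instance on $O_\varepsilon(k)$ cities from scratch. One optimum tour therefore yields an approximation scheme for every instance within $O(\log n)$ modifications of its own, and under Gap-ETH this radius cannot be enlarged.

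Two questions remain open. Our constant $c(\varepsilon)$ is doubly exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$, and we do not know whether $k\cdot\mathrm{poly}(1/\varepsilon)$ nodes suffice. The decomposition also relies on symmetry, both in the Steiner tree argument and in the description of a tube by a parity. It would be interesting to know whether a comparable reduction exists for asymmetric distances.
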